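# How Many Policies Can One Experiment Aggregate? Sharp Thresholds for Treatment Variant Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Treatment variant aggregation pools and prunes the $K=R^M$ policies of a factorial experiment with $M$ arms and $R$ dosages. It is known to be consistent on $n$ units when $K=O(n^\gamma)$ with $\gamma<1/2$. We determine the minimax sample size, including the leading constant, for both of its selection targets. The pooled policies can be recovered from order $K\log K$ units, so every $\gamma<1$ is feasible. An algorithm that tests edges of the Hasse diagram attains the optimal constant. Recovering the support of the marginal effects costs an extra factor exponential in $M$: for fixed $R$, it is possible exactly when $\gamma<\log R/\log(2R)$. For $R\ge4$ the constant in this second threshold involves a von Neumann entropy. With $R\ge4$ fixed and many arms, the preconditioned LASSO attains neither threshold. Estimation and winner's curse corrections remain valid after our selection step.

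## 1. Introduction

A government that crosses several interventions, each at several intensities, soon has more candidate policies than it can evaluate one at a time. Before running such an experiment, it needs to know how many units are required to tell which variants are interchangeable and which do nothing.

Banerjee et al. (2025, henceforth BCD) introduced *treatment variant aggregation* (TVA) for this setting. They write each policy's effect as a sum of marginal effects, select the nonzero marginal effects with the Puffer-preconditioned LASSO of Jia and Rohe (2015), and form pools from the selected support. Their Proposition 2.1 proves sign consistency when $K=O(n^\gamma)$, $\gamma<1/2$, and their results on estimation rest on it. A singular value bound in a footnote to their Lemma A.1 would extend the proof to $n\gg4^MK\log K$. (Statement numbers refer to the arXiv version.)

We show that TVA contains two different selection problems, and we find the sharp threshold for each. The first is to find the pooled policies, which are all that the later steps use. The second is to find the support of the marginal effects.

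A small example shows why they differ. Take two active arms with dosages 1 and 2. In terms of policy effects $\beta$, the top marginal effect is
$$\alpha_{[2,2]}=\beta_{[2,2]}-\beta_{[2,1]}-\beta_{[1,2]}+\beta_{[1,1]}.$$
With $M$ arms, such a contrast has $2^M$ terms and is correspondingly noisy. But if $\alpha_{[1,2]}$ and $\alpha_{[2,1]}$ are both nonzero, then $[2,2]$ forms its own pool whatever $\alpha_{[2,2]}$ is. If instead $\alpha_{[1,2]}=0$, then $\alpha_{[2,2]}=\beta_{[2,2]}-\beta_{[2,1]}$. In general, every marginal effect needed to determine the pools is a single policy effect or a difference of two.

Let $\sigma^2$ be the noise variance and $c$ a lower bound on the size of the nonzero marginal effects. Our results are as follows.

| Result | Sample size, in units of $\sigma^2/c^2$ | Range of $\gamma$ for fixed $R,c,\sigma$ |
|---|---|---|
| BCD, sufficient for both targets | $\gg K^2\log K$ | $\gamma<1/2$ |
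| Pooled policies, sharp | $C_M\,K\log K$ | $\gamma<1$ |
| Support and signs, $R=3$, sharp | $4\cdot2^MK\log M$ | $\gamma<\log3/\log6$ |
| Support and signs, $R\ge4$, sharp | $2\Gamma_R\,M\,2^MK$ | $\gamma<\log R/\log(2R)$ |

The constants $C_M\le16$ and $\Gamma_R$ are given in Section 2. The guarantee for the pools holds in finite samples and allows heteroskedastic sub-Gaussian errors. It also justifies applying the winner's curse correction of Andrews, Kitagawa and McCloskey (2024) after selection, a step BCD leave unproved.

Sharp thresholds for support recovery are known under independent noise (Butucea et al., 2018) and, for thresholding rules, under weak dependence (Gao and Stoev, 2020). Ke, Jin and Fan (2014) obtain sharp phase diagrams for designs whose Gram matrix can be made sparse, including change-point problems. Our case $M=1$ is a change-point problem, and we claim no novelty for it. Stokell, Shah and Tibshirani (2021) and Behdin et al. (2026) recover fused levels in additive models, which have no interactions. Venkateswaran et al. (2024) and Fan, Pan and McCormick (2026) also describe factorial partitions by cut edges, with the aim of exploring many well-fitting partitions. We know of no earlier minimax threshold for either TVA target with several arms.

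## 2. Treatment Variant Aggregation with Many Policies

### 2.1. Overview and Setup

Put $q=R-1$. A policy is a vector $k\in\mathcal K=\{0,\dots,q\}^M$, and its *profile* is $P(k)=\{i:k_i>0\}$. Write $k'\preceq k$ if $P(k')=P(k)$ and $k'\le k$ coordinatewise. Unit $j$ receives policy $k(j)$, and
$$y_j=\beta_{k(j)}+\epsilon_j,\qquad \beta_k=\sum_{k'\preceq k}\alpha_{k'}.\tag{2.1}$$
Let $\bar y_k$ be the sample mean under policy $k$. Define
$$S_\alpha=\{k:\alpha_k\ne0\},\qquad I(k)=\{k'\in S_\alpha:k'\preceq k\}.$$
Policy $k$ is *pruned* if $I(k)=\emptyset$. The remaining policies are *pooled* according to the value of $I(k)$. The collection of pools is $S_{TVA}$, the output of BCD's Algorithm 2.

**Assumption 1** (Design). $R\ge3$, and every policy is assigned to $m=n/K$ units.

**Assumption 2** (Effect size). $\alpha\in\mathcal A(c)$, the set of vectors whose nonzero entries have absolute value at least $c$.

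**Assumption 3** (Errors). The $\epsilon_j$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma$ known.

We impose no growth condition, and $R,M,c,\sigma$ may all vary with $n$. For a given target, consider the minimax success probability
$$\sup_{\text{estimators}}\ \inf_{\alpha\in\mathcal A(c)}\Pr\nolimits_\alpha(\text{the estimate equals the target}).$$
We call $n^*$ a *sharp threshold* if, along every sequence with $K\to\infty$, this probability tends to one when $\liminf n/n^*>1$ and to zero when $\limsup n/n^*<1$. The supremum includes estimators that know $c$, although ours do not use it. All proofs are in Appendix A.

### 2.2. Pooling and Pruning Along Edges

The Hasse diagram has an edge between $k-e_i$ and $k$ whenever $k_i\ge2$. We group parallel edges by their upper endpoints. Given a profile $P$, an arm $i\in P$ and a dosage $r\ge2$, the corresponding *slice* is $\{k:P(k)=P,\ k_i=r\}$. We identify it with $\{1,\dots,q\}^d$, where $d=|P|-1$. On this slice put
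$$\theta_k=\beta_k-\beta_{k-e_i},\qquad Z_k=\frac{\sqrt{m/2}}{\sigma}\,(\bar y_k-\bar y_{k-e_i}).$$
Each profile also has a *base slice* of dimension zero. It consists of the lowest policy $k$ of that profile, with $\theta_k=\beta_k$ and $Z_k=\sqrt{m/2}\,\bar y_k/\sigma$.

In any slice, let $U$ be the upward closure, within the slice, of the members of $S_\alpha$ that lie in it.

**Lemma 2.1.**

1. In each slice, $\theta_k=0$ for $k\notin U$, and $\theta_k=\alpha_k\ne0$ at every minimal element $k$ of $U$.
2. Delete each edge whose upper endpoint lies in the set $U$ of its slice. In each profile whose base slice has $U=\emptyset$, discard the component containing the lowest policy. The remaining components are the pools of $S_{TVA}$.

So it suffices to estimate one upper set per slice. A common cutoff for all $|Z_k|$ achieves the right order. To get the right constant, we use lower cutoffs near edges that have already been cut. For $\delta\in(0,1)$ define
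$$W=R^{\max(M-1,1)},\qquad u=\log\frac{32M^2\log R}{\delta},\qquad \tau(h)=\sqrt{2\{\log(Wh)+u\}}.$$

**Algorithm 1** (Edge aggregation). Carry out steps 1–3 in each slice, with $\mathbf 1$ denoting the vector of $d$ ones.

1. Let $U^{(1)}$ be the upward closure of $\{x:|Z_x|>\tau(q)\}$.
2. For $x\notin U^{(1)}$, let the *depth* $h(x)$ be the least $h\ge1$ such that $x+h\mathbf 1$ lies in $U^{(1)}$ or outside the slice. If $d=0$, put $h(x)=1$.
3. Let $\widehat U$ be the upward closure of $U^{(1)}\cup\{x\notin U^{(1)}:|Z_x|>\tau(h(x))\}$.
4. Form $\widehat S_{TVA}$ as in Lemma 2.1, using $\widehat U$ in place of $U$.

The algorithm takes $O(n+M^2K)$ operations.

**Proposition 2.1.** Let $R\ge3$ and $\alpha\in\mathcal A(c)$. Suppose each policy has at least $m$ units and the errors are independent with $\mathrm Ee^{t\epsilon_j}\le e^{\sigma^2t^2/2}$ for all $t$. If
$$\frac c\sigma\sqrt{\frac m2}\ \ge\ \begin{cases}2\tau(2),&M\ne2,\\ \tau(1)+\tau(q),&M=2,\end{cases}\tag{2.2}$$
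then $\Pr(\widehat S_{TVA}=S_{TVA})\ge1-\delta$. For every $M$, condition (2.2) holds if $m\ge16(\sigma/c)^2\{\log(2K)+u\}$.

Taking $\delta=1/n$ gives consistency for fixed $c,\sigma$ whenever $K=O(n^\gamma)$ with $\gamma<1$. This also covers independent uniform assignment, under which every policy then has at least $n/(2K)$ units with probability tending to one. The next result shows that no procedure can improve the constant.

**Proposition 2.2.** Under Assumptions 1–3, the sharp threshold for $S_{TVA}$ is
$$n^*_{TVA}=C_M\,\frac{\sigma^2}{c^2}\,K\log K,\qquad C_M=\begin{cases}16,&M=1,\\6+4\sqrt2,&M=2,\\16(1-1/M),&M\ge3.\end{cases}$$
Algorithm 1 with $\delta=1/\log K$ attains it.

The exception at $M=2$ is geometric. A one-dimensional upper set has a single minimal element, which may lie anywhere. In higher dimensions there can be many minimal elements, but then most of them are close to others, and the algorithm exploits this.

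### 2.3. Selecting the Support of the Marginal Effects

Let $f_0,\dots,f_q$ be the standard basis of $\mathbb R^R$, and put $\psi_r=(f_r-f_{r-1})/\sqrt2$ for $2\le r\le q$. For a probability vector $p$ on $\{2,\dots,q\}$ define
$$\rho_p=\sum_rp_r\psi_r\psi_r^\top,\qquad H(p)=-\sum_rp_r\log p_r,\qquad V(p)=-\operatorname{tr}(\rho_p\log\rho_p).$$
Thus $H$ is the Shannon entropy of $p$ and $V$ is the von Neumann entropy of $\rho_p$. For $R\ge4$ let
$$\Gamma_R=\max_p\Big(\sqrt{H(p)}+\sqrt{V(p)}\Big)^2.$$
Lemma A.2 shows that $\Gamma_R<4\log(R-2)$ and that $\Gamma_R\sim4\log R$ as $R\to\infty$. For example, $\Gamma_4\approx2.504$, while $4\log2\approx2.773$.

**Proposition 2.3.** Under Assumptions 1–3, the support $S_\alpha$ and the vector $\operatorname{sign}(\alpha)$ both have the sharp threshold
$$n^*_\alpha=\frac{\sigma^2}{c^2}\,2^MK\times\begin{cases}4\log M,&R=3,\\2\Gamma_RM,&R\ge4.\end{cases}$$

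Since $2^MK=K^{\log(2R)/\log R}$, it follows that for fixed $R,c,\sigma$ and $K\asymp n^\gamma$, sign consistency is possible if and only if $\gamma<\log R/\log(2R)$. Between this exponent and $1$, the pools can be recovered even though the support that defines them cannot.

The two entropies have separate roles. There are about $e^{MH(p)}$ marginal effects whose dosages occur with frequencies $p$, but their estimation errors lie close to a space of dimension about $e^{MV(p)}$. Our estimator uses the effects already found to be zero to cancel noise in the others. The Puffer LASSO does not use this structure.

**Proposition 2.4.** Under Assumptions 1–3, consider the Puffer LASSO of BCD's Proposition 2.1, with any penalty, including a data-dependent one.

1. If $K\to\infty$ and $n=O(\sigma^2c^{-2}2^MK)$, there is an $\alpha\in\mathcal A(c)$ with one nonzero entry for which it yields the correct $S_{TVA}$ with probability tending to zero.
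2. Let $R\ge4$ be fixed and $M\to\infty$. Suppose $n\le(1-\varepsilon)\,8\log(R-2)\,\sigma^2c^{-2}M2^MK$ for a fixed $\varepsilon>0$. Then there is an $\alpha\in\mathcal A(c)$ for which it yields the correct signs with probability tending to zero.

### 2.4. The Effect of the Best Policy

For a pool $\kappa\in S_{TVA}$, let $\eta_\kappa$ be its common effect and $n_\kappa$ its number of units. Let $\hat\eta$ be the OLS estimate from regressing $y$ on indicators of the pools in $\widehat S_{TVA}$.

**Proposition 2.5.** Suppose Assumptions 1–3 and (2.2) hold, and $S_\alpha\neq\emptyset$.

1. With probability at least $1-2\delta$, we have $\widehat S_{TVA}=S_{TVA}$ and $|\hat\eta_\kappa-\eta_\kappa|\le\sigma\sqrt{2\log(2K/\delta)/n_\kappa}$ for all $\kappa$.
2. The law of $(\widehat S_{TVA},\hat\eta)$ is within total variation distance $\delta$ of the law of $(S_{TVA},\eta^{\rm or})$, where $\eta^{\rm or}\sim\mathcal N(\eta,\operatorname{diag}(\sigma^2/n_\kappa))$.
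3. Consider any interval that, given a normal vector with known covariance, covers the mean of the empirically largest coordinate with probability at least $1-a$ for every mean vector. Applied to $\hat\eta$, it covers the effect of the selected best pool with probability at least $1-a-\delta$.

The hybrid interval of Andrews, Kitagawa and McCloskey (2024) satisfies the hypothesis of part 3. The conclusion is uniform over $\mathcal A(c)$ and does not limit the number of nearly tied pools.

**Remark 1.** The rate $\sqrt{\log n/n^{1-\gamma/2}}$ displayed in BCD's Proposition 2.2 is smaller than the worst case of part 1. It cannot hold in general: when $K\asymp n^\gamma$ with $\gamma>0$, the mean of a pool containing one policy has standard deviation of order $n^{-(1-\gamma)/2}$.

**Remark 2.** Model (2.1) has no common intercept, as in BCD's formal results. If the control mean is a free intercept, omit the control's base slice and use $\bar y_k-\bar y_0$ in the other base slices. Propositions 2.1 and 2.2 are unchanged, because base slices enter only through union bounds and our lower bounds keep $\alpha_0=0$.

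## 3. Conclusion

Pooling dosages in a factorial experiment requires only logarithmically many units per policy. Estimating the marginal effects first and pooling afterwards can be exponentially more expensive in the number of arms, so the pools should be estimated directly.

Our thresholds are worst cases over $\mathcal A(c)$ under equal allocation, and the minimax lower bounds use vectors with many nonzero entries. Further sparsity restrictions or unequal allocation may lower them. Like BCD, we require the nonzero marginal effects to be separated from zero.

## Appendix A. Proofs

Write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. For fixed $a>0$, $\bar\Phi(\sqrt{2a\log N})=N^{-a+o(1)}$.

### A.1. The pooled policies

**Proof of Lemma 2.1.** By (2.1), in every slice
$$\theta_k=\sum_{k'\preceq k,\ k'\text{ in the slice}}\alpha_{k'}.\tag{A.1}$$
This gives part 1. Also, $I(k)=I(k-e_i)$ if and only if $k\notin U$, so $I$ is constant on each component.

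Conversely, suppose $k$ and $k'$ have the same profile and $I(k)=I(k')$. Their coordinatewise minimum satisfies $I(k\wedge k')=I(k)\cap I(k')=I(k)$. Since $I$ is monotone, it is constant along increasing paths from $k\wedge k'$ to $k$ and to $k'$. Hence $k$ and $k'$ lie in one component. Finally, a profile contains pruned policies exactly when its lowest policy is pruned. ∎

**Proof of Proposition 2.1.** Put $\mu=(c/\sigma)\sqrt{m/2}$. Within a slice the edges are disjoint, so the $Z_x$ are independent. Each $Z_x-\mathrm EZ_x$ is sub-Gaussian with variance proxy one. By Lemma 2.1,
$$\begin{aligned}\Pr(|Z_x|>t)&\le2e^{-t^2/2}&&\text{if }x\notin U,\\ \Pr(|Z_x|\le t)&\le e^{-(\mu-t)^2/2}&&\text{if }x\text{ is minimal in }U\text{ and }0\le t\le\mu.\end{aligned}$$
It suffices to show that no point outside $U$ is selected and every minimal element of $U$ belongs to $\widehat U$.

*Counting.* There are $2^M+M(q-1)\le(2+M)W$ slices of dimension zero. There are $\binom M{d+1}(d+1)(q-1)$ slices of dimension $d\ge1$. For $M\ge2$ we use the identity
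$$\sum_{d\ge1}\binom M{d+1}(d+1)\,d\,x^{d-1}=M(M-1)(1+x)^{M-2}.\tag{A.2}$$

A *diagonal* is a maximal set of points in a slice that differ by multiples of $\mathbf 1$. A slice of dimension $d\ge1$ has at most $dq^{d-1}$ diagonals, and a slice of dimension zero has one. By (A.2), the total number of diagonals is at most $(2+M^2)W\le3M^2W$.

For $1\le\ell\le q$, an *$\ell$-tube* in a slice of dimension $d\ge1$ is a set on which $\lceil x_2/\ell\rceil,\dots,\lceil x_d/\ell\rceil$ are fixed. We count a slice of dimension zero as a single $1$-tube. By (A.2), the slices of positive dimension contain at most
$$qM(M-1)(1+\lceil q/\ell\rceil)^{M-2}$$
$\ell$-tubes. Since $1+\lceil q/\ell\rceil\le\min(R,3q/\ell)$, the total number of $\ell$-tubes is at most $3M^2W_\ell$. Here $W_\ell=W/\ell$ for $M\ge3$ and $W_\ell=W$ for $M\le2$.

*False selections.* Each diagonal has at most $q$ points. So step 1 selects a point outside $U$ in some slice with probability at most $6M^2e^{-u}$.

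Fix a slice. Let $U'$ be the upward closure of $\{x\in U:|Z_x|>\tau(q)\}$, and let $h'$ be depth relative to $U'$. If step 1 makes no false selection, then $U^{(1)}=U'$ and $h=h'$. The function $h'$ is independent of $(Z_x)_{x\notin U}$. On each diagonal, the points outside $U'$ have distinct depths in $\{1,\dots,q\}$. Conditioning on $h'$ in each slice, the probability that $|Z_x|>\tau(h'(x))$ for some $x\notin U$ in some slice is at most
$$3M^2W\sum_{h=1}^q\frac{2e^{-u}}{Wh}\le6M^2(1+\log q)e^{-u}.$$

*Missed selections.* Let $\ell\le q$ be a power of two for which $\ell$-tubes exist, and put $\ell'=\min(2\ell,q)$. Condition (2.2) implies
$$\mu\ge\tau(\ell')+\sqrt{2(\log W_\ell+u)}.\tag{A.3}$$
For $M=1$ only $\ell=1$ occurs, and for $M=2$ the claim is immediate. For $M\ge3$ it follows from concavity of the square root. The same argument gives $\mu\ge\tau(q)+\sqrt{2u}$ for $M\ge2$. Thus, for $M\ge2$, each minimal element has $|Z_x|\le\tau(q)$ with probability at most $e^{-u}\le1/2$.

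List the minimal elements of $U$ in an $\ell$-tube as $x^1,x^2,\dots$, in nondecreasing order of first coordinate. When $M=1$ there is at most one. For $i<j$ we have $x^i\le x^j+(\ell-1)\mathbf 1$.

Suppose $x^j\notin\widehat U$ and $\ell\le h(x^j)<2\ell$. Then $x^j+(\ell-1)\mathbf 1$ lies in the slice and outside $U^{(1)}$. Therefore $|Z_{x^i}|\le\tau(q)$ for every $i<j$. In addition, $|Z_{x^j}|\le\tau(\ell')$. By independence and (A.3), these inequalities hold together with probability at most $2^{1-j}e^{-u}/W_\ell$.

Summing over $j$, over tubes and over $\ell$, some minimal element is missed with probability at most $6M^2(1+\log_2q)e^{-u}$. The three error probabilities total at most
$$6M^2(3+\log q+\log_2q)e^{-u}\le32M^2(\log R)e^{-u}=\delta.$$
The final claim follows from $W\le K$ and, when $M=2$, from $Wq\le K$. ∎

**Lemma A.1.** Let $N\to\infty$.

1. Let $\vartheta$ be uniform on $\{0,1\}^N$, and observe independent $X_j\sim\mathcal N(\mu\vartheta_j,1)$. If $\limsup\mu^2/(8\log N)<1$, every estimator equals $\vartheta$ with probability tending to zero.
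2. If $X_1,\dots,X_N$ are jointly normal with mean zero, variance one and pairwise correlations at most $\nu\to0$, then $\max_jX_j\ge(1-o_p(1))\sqrt{2\log N}$.

*Proof.* In part 1, the Bayes rule succeeds with probability $\Phi(\mu/2)^N\le e^{-N\bar\Phi(\mu/2)}\to0$. For part 2, use Slepian's inequality to compare with $\sqrt\nu\,\xi_0+\sqrt{1-\nu}\,\xi_j$, where the $\xi_j$ are independent standard normals. ∎

The lower bounds use a device we call *padding*. Take a finite family of vectors $\alpha$ whose entries on a set $B\subseteq\mathcal K$ satisfy Assumption 2. Adding one sufficiently large constant to all entries outside $B$ puts the entire family in $\mathcal A(c)$. This shifts the data by a known amount. We always include the control in $B$, with $\alpha_0=0$, so BCD's requirement $|S_\alpha|<K$ also holds.

**Proof of Proposition 2.2.** With $\delta=1/\log K$ we have $u=O(\log\log K)$. Keep $\mu^2=c^2n/(2\sigma^2K)$. Then (2.2) asks for
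$$\mu^2\ge(8+o(1))\log W\quad(M\ne2),\qquad \mu^2\ge\big((2+\sqrt2)^2+o(1)\big)\log R\quad(M=2).$$
Both conditions have the form $n\ge(1+o(1))n^*_{TVA}$, which proves the upper bound.

For the lower bound, pass to subsequences on which $M=2$ always or never. Write policies as $(r,x)$, where $r$ is the first dosage. Given a set $A$ of vectors $x$ and an array $\vartheta_{jx}\in\{0,1\}$, with $1\le j\le\lfloor q/2\rfloor$ and $x\in A$, put
$$\beta_{(2j,x)}=\frac c2\vartheta_{jx},\qquad\beta_{(2j-1,x)}=-\frac c2\vartheta_{jx},$$
and put $\beta=0$ elsewhere. After padding and subtracting the known shift, the scaled differences along these edges are sufficient for $\vartheta$. They are independent variables $X_{jx}\sim\mathcal N(\mu\vartheta_{jx},1)$.

*Case $M\ne2$.* Let $A=\{x\in\{0,\dots,q\}^{M-1}:\sum_ix_i=t\}$, with $t$ chosen to maximize $|A|$. By the pigeonhole principle, the array has $N\ge W/(4M)$ entries, so $\log N\ge(1-o(1))\log W$.

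By (A.1) and induction on $\sum_ix_i$, we have $\alpha_{(2j,x)}=0$ when $\sum_ix_i<t$, and $\alpha_{(2j,x)}=c\vartheta_{jx}$ when $x\in A$. Pad outside these policies and the control. For $x\in A$, the edge from $(2j-1,x)$ to $(2j,x)$ is deleted exactly when $\vartheta_{jx}=1$. So $S_{TVA}$ determines $\vartheta$, and Lemma A.1(1) applies.

*Case $M=2$.* Let $A=\{1,\dots,q\}$. Choose the rows $\vartheta_{j\cdot}$ independently. Each row is zero with probability $1/2$ and is otherwise a uniformly chosen coordinate vector. Then
$$\alpha_{(2j,x)}=c(\vartheta_{jx}-\vartheta_{j,x-1})\in\{0,\pm c\},$$
where $\vartheta_{j0}=0$. Pad outside these policies and the control. In row $j$, the set $U$ is empty if the row is zero, and otherwise starts at its nonzero entry. Again $S_{TVA}$ determines $\vartheta$.

The Bayes rule declares a row zero when $\max_xX_{jx}<t:=\mu/2+(\log q)/\mu$. Its error probability $b$ for one row satisfies
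$$2b\ge1-\Phi(t)^q+\Phi(t-\mu)\Phi(t)^{q-1}.$$
Below the threshold, $\mu\le(1-\varepsilon)(2+\sqrt2)\sqrt{\log q}$ eventually, for some $\varepsilon\in(0,1/4)$. There are two possibilities.

- If $t\le2(1-\varepsilon)\sqrt{\log q}$, then $1-\Phi(t)^q\ge\frac12\min\{1,q\bar\Phi(t)\}\gg1/q$.
- Otherwise $\Phi(t)^{q-1}\to1$ and $\mu-t\le(1-\varepsilon)\sqrt{2\log q}$, so $\Phi(t-\mu)\gg1/q$.

Hence $qb\to\infty$, and the Bayes success probability $(1-b)^{\lfloor q/2\rfloor}$ tends to zero. ∎

### A.2. The support

Put $\psi_0=f_0/\sqrt2$ and $\psi_1=f_1/\sqrt2$. For a policy $k$, let $\psi_k=\psi_{k_1}\otimes\dots\otimes\psi_{k_M}$. Inverting (2.1) one arm at a time gives $\alpha_k=2^{M/2}\langle\psi_k,\beta\rangle$. The sufficient statistic is
$$Y=\sqrt m\,\bar y/\sigma=b+g,\qquad b=\sqrt m\,\beta/\sigma,\qquad g\sim\mathcal N(0,\mathrm{Id}).$$
From now on, write
$$a_k=\langle\psi_k,b\rangle,\qquad\hat a_k=\langle\psi_k,Y\rangle,\qquad\mu=\frac c\sigma\sqrt{\frac m{2^M}}.$$
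Assumption 2 says that each nonzero $a_k$ has $|a_k|\ge\mu$. We have $n/n^*_\alpha=\mu^2/\mu_*^2$, where $\mu_*^2=4\log M$ for $R=3$ and $\mu_*^2=2M\Gamma_R$ for $R\ge4$.

Two geometric facts will be used. If $k$ has $j$ coordinates in $\{0,1\}$, then $\|\psi_k\|^2=2^{-j}$. If $k,k'\in\{2,\dots,q\}^M$ differ in $j$ coordinates, then $|\langle\psi_k,\psi_{k'}\rangle|\le2^{-j}$.

**Lemma A.2.** For $R\ge4$,
$$\max\{\tfrac94\log(R-2),\ 4\log\lfloor q/2\rfloor\}\le\Gamma_R<4\log(R-2).$$

*Proof.* For a mixture of unit vectors, $V(p)\le H(p)$, with equality only if the vectors of positive weight are orthogonal (Nielsen and Chuang, 2000, Theorem 11.10). Also $H(p)\le\log(R-2)$, with equality only for uniform $p$. Since $\psi_2$ and $\psi_3$ are not orthogonal and the maximum defining $\Gamma_R$ is attained, the strict upper bound follows.

For $p$ uniform on the even dosages, $H=V=\log\lfloor q/2\rfloor$. For $p$ uniform on $\{2,\dots,q\}$, we have $\operatorname{tr}\rho_p^2\le3/(2(R-2))$. Jensen's inequality then gives
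$$V\ge-\log\operatorname{tr}\rho_p^2\ge\log\frac{2(R-2)}3\ge\frac14\log(R-2).$$
These two choices give the lower bounds. ∎

For fixed $R\ge4$, let $\mathcal K_p$ be the set of $k\in\{2,\dots,q\}^M$ whose dosages have empirical distribution $p$. There are at most $(M+1)^R$ such *types*, and each satisfies
$$(M+1)^{-R}e^{MH(p)}\le|\mathcal K_p|\le e^{MH(p)}$$
(Cover and Thomas, 2006, Section 11.1). Put $\omega=M^{-1/4}$ and $\zeta^2=2\exp(-\sqrt M/(8R))$. The next lemma is a version of the typical subspace argument of Schumacher (1995) and Hausladen et al. (1996).

**Lemma A.3.** For every type $p$, there is an orthogonal projection $Q$ onto a subspace of the range of $\rho_p^{\otimes M}$ such that
$$\operatorname{rank}Q\le e^{M(V(p)+\omega)},\qquad\Big\|\sum_{k\in\mathcal K_p}Q\psi_k\psi_k^\top Q\Big\|\le e^{M(H(p)-V(p)+\omega)},$$
and $\|\psi_k-Q\psi_k\|\le\zeta$ for all $k\in\mathcal K_p$.

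*Proof.* Let $Q$ project onto the eigenspaces of $\rho_p^{\otimes M}$ with eigenvalues in $[e^{-M(V+\omega)},e^{-M(V-\omega)}]$. The rank bound holds because the trace is one. The norm bound holds because $\rho_p^{\otimes M}-e^{-MH}\sum_{k\in\mathcal K_p}\psi_k\psi_k^\top$ is positive semidefinite.

Let $(\lambda_j,v_j)$ be orthonormal eigenpairs of $\rho_p$, and fix $k\in\mathcal K_p$. For each arm $i$ independently, draw index $j$ with probability $\langle\psi_{k_i},v_j\rangle^2$ and set $\xi_i=\lambda_j$. The average of these probabilities over $i$ is $\lambda_j$, so zero eigenvalues are never drawn. Moreover,
$$\|\psi_k-Q\psi_k\|^2=\Pr\Big(\Big|\sum_i\log\xi_i+MV\Big|>M\omega\Big).$$
For $|t|\le1/2$, the arithmetic–geometric mean inequality and Taylor's theorem give
$$\mathrm E\prod_i\xi_i^t\le\Big(\sum_j\lambda_j^{1+t}\Big)^M\le(1-tV+2Rt^2)^M\le e^{M(-tV+2Rt^2)}.$$
Here we used $\sqrt x\log^2x\le4$ on $(0,1]$. Markov's inequality with $t=\pm\omega/(4R)$ completes the proof. ∎

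The lower bound uses random supports and random signs, as in Tropp (2008) and Candès and Plan (2009). We include a proof of the estimate we need.

**Lemma A.4.** Let $G$ be an $N\times N$ positive semidefinite matrix with diagonal entries at most one and $\|G\|\le\Lambda$, where $\Lambda\ge1$. Suppose its off-diagonal part $J$ has entries of absolute value at most $\nu$. Let $T$ contain each index independently with probability $\pi$, and put $w=\max_k\|J_{Tk}\|$. Then
$$\mathrm Ew^2\le2\pi\Lambda+\nu^2\log N,\qquad \mathrm E\|J_{TT}\|\le4\big(4\pi^2\Lambda^2+4\pi\Lambda\log N+\nu^2\log^2N\big)^{1/2}.$$

*Proof.* We use the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1). For independent positive semidefinite $N\times N$ matrices $X_j$ of norm at most $L$, it gives
$$\mathrm E\Big\|\sum_jX_j\Big\|\le2\Big\|\sum_j\mathrm EX_j\Big\|+L\log N.$$
Let $\Delta$ be the diagonal indicator matrix of $T$, and let $\Delta'$ be an independent copy. Note that $\|J\|\le\Lambda$ and $\|Je_k\|^2\le(G^2)_{kk}\le\Lambda$.

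Applying the inequality to $X_j=\Delta_{jj}\operatorname{diag}_k(J_{jk}^2)$ gives the bound on $\mathrm Ew^2$. Applying it to $X_j=\Delta_{jj}Je_je_j^\top J$ gives
$$\mathrm E\|\Delta J\|^2\le2\pi\Lambda^2+\Lambda\log N.$$
Applying it conditionally on $\Delta$ to $X_j=\Delta'_{jj}\Delta Je_je_j^\top J\Delta$ gives
$$\mathrm E\|\Delta J\Delta'\|^2\le2\pi\,\mathrm E\|\Delta J\|^2+\mathrm Ew^2\log N.$$

Finally, let $\Xi$ be diagonal with independent fair $0$–$1$ entries. Since $J$ has zero diagonal, $J=4\,\mathrm E[\Xi J(\mathrm{Id}-\Xi)]$. Given $\Xi$, the matrices $\Delta\Xi$ and $(\mathrm{Id}-\Xi)\Delta$ are independent. Jensen's inequality therefore gives $\mathrm E\|\Delta J\Delta\|\le4\,\mathrm E\|\Delta J\Delta'\|$. Combining these bounds proves the claim. ∎

**Proof of Proposition 2.3.** It suffices to prove the upper bound for signs and the lower bound for the support. Passing to subsequences leaves three cases. *Thresholding at $t$* means reporting zero if $|\hat a_k|\le t$ and $\operatorname{sign}(\hat a_k)$ otherwise. It is correct when $|\hat a_k-a_k|\le t$ and $\mu>2t$.

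**Case 1: $R=3$ and $M\to\infty$.** Threshold at $t$, where $t^2=\log M+\sqrt{\log M}$. At most $(2M)^j$ policies have $j$ coordinates in $\{0,1\}$. Since $2^{j-1}\ge j$,
$$\Pr\Big(\max_k|\hat a_k-a_k|>t\Big)\le2e^{-t^2/2}+2\sum_{j\ge1}(2Me^{-t^2})^j\to0.$$
As $2t\sim\mu_*$, this proves the upper bound.

For the lower bound, let $k^i$ have dosage $0$ in arm $i$ and dosage $2$ elsewhere. The vectors $\psi_{k^i}$ are orthogonal, with squared norm $1/2$. Take $b=2\mu\sum_i\vartheta_i\psi_{k^i}$, so that $a_{k^i}=\mu\vartheta_i$. Pad outside these policies and the control. Lemma A.1(1) applies with $N=M$ and signal $\sqrt2\,\mu$.

**Case 2: $R\to\infty$.** By Lemma A.2, $\mu_*^2\sim8\log K$. Thresholding at $\sqrt{2\log(K\log K)}$ gives the upper bound by a union bound.

The $\lfloor q/2\rfloor^M=K^{1-o(1)}$ policies with all dosages even and positive have orthonormal $\psi_k$. Take $b=\mu\sum_k\vartheta_k\psi_k$ over these policies, pad, and apply Lemma A.1(1).

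**Case 3: $R\ge4$ fixed and $M\to\infty$. Upper bound.** For policies with some coordinate in $\{0,1\}$, threshold at $\mu_*/2$. At most $(2M)^j(R-2)^M$ policies have $j$ such coordinates. Using $\Gamma_R\ge\frac94\log(R-2)$, the total error probability is at most
$$2\sum_{j\ge1}(2M)^j(R-2)^Me^{-2^{j-2}M\Gamma_R}\le2\sum_{j\ge1}\big\{2M(R-2)^{-M/8}\big\}^j\to0.$$

Process each class $\mathcal K_p$ separately, in a fixed order. At policy $k$, let $\tilde\psi_k$ be the residual from projecting $\psi_k$ onto the span of the earlier $\psi_{k'}$ in this class that were declared zero. Threshold $\langle\tilde\psi_k,Y\rangle$ at
$$t_p=\sqrt{2M(V(p)+2\omega)}.$$

As in successive cancellation decoding (Arıkan, 2009), compare this rule with one that projects on the earlier *true* zeros. The two agree up to and including the first error, so it suffices to analyze the second. For that rule $\tilde\psi_k$ is deterministic, and
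$$\langle\tilde\psi_k,Y\rangle\sim\mathcal N(a_k,r_k^2),\qquad r_k=\|\tilde\psi_k\|\le1.$$

Let $D=\operatorname{rank}Q$, with $Q$ from Lemma A.3. Then $D\ge1$ for large $M$. We claim that fewer than $2D$ true zeros have $r_k^2>2\zeta$. The argument follows DeVore, Petrova and Wojtaszczyk (2013).

Suppose there were $2D$ such zeros. The Gram determinant of their vectors $\psi_k$ would exceed $(2\zeta)^{2D}$, since projecting on fewer predecessors only enlarges residuals. On the other hand, the $D$ largest eigenvalues of this Gram matrix sum to at most $2D$. The other $D$ sum to at most $2D\zeta^2$, by the Eckart–Young theorem, because each vector is within $\zeta$ of the range of $Q$. The determinant is therefore at most $2^D(2\zeta^2)^D=(2\zeta)^{2D}$, a contradiction.

Consequently, some true zero in $\mathcal K_p$ is declared nonzero with probability at most
$$4De^{-t_p^2/2}+2R^Me^{-t_p^2/(4\zeta)}\le4e^{-M\omega}+2R^Me^{-M\omega/\zeta}\le5e^{-M\omega}$$
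for large $M$.

If $\liminf\mu/\mu_*>1$, then eventually $\mu\ge t_p+\sqrt{2M(H(p)+\omega)}$ for every $p$. So some nonzero effect in $\mathcal K_p$ is misclassified with probability at most $|\mathcal K_p|e^{-M(H(p)+\omega)}\le e^{-M\omega}$. Summing over types bounds the error probability by $6(M+1)^Re^{-M^{3/4}}\to0$.

**Case 3. Lower bound.** Let $H$ and $V$ be the entropies at a maximizer in the definition of $\Gamma_R$. The maximizer is not a point mass, so $V>0$. Since $\limsup\mu/\mu_*<1$, we can fix $z$ with
$$\max\Big\{\sqrt H,\ \limsup\frac\mu{\sqrt{2M}}\Big\}<z<\sqrt H+\sqrt V.$$
Put $\bar\mu=z\sqrt{2M}$. Choose types $p$ converging to the maximizer.

*Step 1: nearly orthogonal vectors.* Take a maximal subset $A\subseteq\mathcal K_p$ with pairwise Hamming distances greater than $\sqrt M$. A Hamming ball of that radius has at most $(MR)^{\sqrt M}$ points. Hence $N=|A|$ satisfies $\log N=MH+o(M)$.

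For $k\in A$ put $\phi_k=Q\psi_k$, and let $G$ be the Gram matrix of these vectors. Note that $G_{kk'}=\langle\psi_k,\phi_{k'}\rangle$. By Lemma A.3, the diagonal entries of $G$ lie in $[1-\zeta^2,1]$. Its off-diagonal entries have absolute value at most $\nu=2^{-\sqrt M}+\zeta^2$, and
$$\|G\|\le\Lambda:=e^{M(H(p)-V(p)+\omega)},\qquad \Lambda\ge1.$$

*Step 2: the prior.* Let $T\subseteq A$ contain each element independently with probability $\pi=e^{-M\omega}/\Lambda$. Let $(s_k)_{k\in A}$ be independent uniform signs, which we reveal to the estimator. Define $b^\circ$ by $\langle\psi_k,b^\circ\rangle=\bar\mu s_k$ on $A$ and $\langle\psi_k,b^\circ\rangle=0$ off $A$. Put
$$b^T=b^\circ-\bar\mu\sum_{k\in T}(G_{TT}^{-1}s_T)_k\,\phi_k,$$
with $b^T=b^\circ$ if $G_{TT}$ is singular. Pad outside $A$ and the control, using one constant for all $(T,s)$. We suppress this known shift in the notation. When $G_{TT}$ is invertible, the coefficients $a_k^T=\langle\psi_k,b^T\rangle$ satisfy
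$$a_k^T=0\quad(k\in T),\qquad a_k^T=\bar\mu\big(s_k-G_{kT}G_{TT}^{-1}s_T\big)\quad(k\in A\setminus T).$$

Call $(T,s)$ *regular* if $|T|\le N/2$, the least eigenvalue of $G_{TT}$ is at least $1/2$, and every $k\in A\setminus T$ satisfies
$$\|G_{Tk}\|\le M^{-1},\qquad|G_{kT}G_{TT}^{-1}s_T|\le M^{-1/4}.$$
Both $\pi\Lambda$ and $\nu$ decay faster than every power of $M$, while $\log N=O(M)$. By Lemma A.4 and Markov's inequality, the first three conditions hold with probability tending to one. Given these, $\|G_{TT}^{-1}G_{Tk}\|\le2/M$. By Hoeffding's inequality, the last condition then fails for some $k$ with probability at most $2Ne^{-M^{3/2}/8}\to0$.

For large $M$, every regular pair gives a parameter in $\mathcal A(c)$ whose zero set within $A$ is exactly $T$.

*Step 3: the truth is not a posterior mode.* Fix a regular pair and $k\in A\setminus T$. Let $\chi_k$ be the residual from projecting $\phi_k$ onto $\operatorname{span}\{\phi_{k'}:k'\in T\}$. Then
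$$\|\chi_k-\phi_k\|^2=G_{kT}G_{TT}^{-1}G_{Tk}\le2/M^2.$$
So $\|\chi_k-\psi_k\|=o(1)$ uniformly, and the Gram matrix on $T\cup\{k\}$ is invertible.

The vector $b^{T\cup\{k\}}$ is the unique point of $b^\circ+\operatorname{span}\{\phi_{k'}:k'\in T\cup\{k\}\}$ whose coefficients vanish on $T\cup\{k\}$. Therefore
$$d_k:=b^{T\cup\{k\}}-b^T=-a_k^T\frac{\chi_k}{\|\chi_k\|^2}.$$
Uniformly in $k$ and over regular pairs, $\|d_k\|=(1+o(1))\bar\mu$, and distinct vectors $d_k/\|d_k\|$ have inner products $o(1)$. By Lemma A.1(2),
$$\max_{k\in A\setminus T}\langle d_k,g\rangle\ge M\big(2z\sqrt H-o_p(1)\big).$$

Given $(s,Y)$, with $Y=b^T+g$, the log posterior odds of $T\cup\{k\}$ against $T$ equal
$$\log\frac\pi{1-\pi}+\langle d_k,g\rangle-\frac12\|d_k\|^2.$$
Their maximum over $k$ is at least
$$M\big\{-(H-V)+2z\sqrt H-z^2-o_p(1)\big\}=M\big\{V-(z-\sqrt H)^2-o_p(1)\big\}.$$
By the choice of $z$, this is positive with probability tending to one.

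Choosing a posterior mode maximizes the probability of identifying $T$. Hence every rule identifies $T$ with probability tending to zero. On regular pairs, a correct estimate of $S_\alpha$ identifies $T$. Since regularity has probability tending to one, the minimax success probability tends to zero. ∎

### A.3. The Puffer LASSO and estimation after selection

**Proof of Proposition 2.4.** The Puffer-transformed design has orthonormal columns, so the LASSO soft-thresholds the OLS coefficients at a common level (Jia and Rohe, 2015). It therefore selects a set of the form $\{k:|\hat a_k|>t\}$.

For part 1, let the only nonzero marginal effect be $c$, at $k^\star=(q,\dots,q)$. A selected policy is never pruned, so the pools are correct only if the selected set is $\{k^\star\}$. Here $\mu=O(1)$, so $\hat a_{k^\star}=O_p(1)$.

The other $\hat a_k$ include a diverging number of independent centered normals with variance at least $1/2$. If $M\to\infty$, use the policies with one dosage $0$ and all others $q$. If $R\to\infty$, use those with even positive dosages. Their maximum exceeds $|\hat a_{k^\star}|$ with probability tending to one.

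For part 2, take a maximal $A\subseteq\{2,\dots,q\}^M$ with Hamming distances greater than $\sqrt M$. Then $\log|A|\sim M\log(R-2)$. Put $\alpha_k=c$ on half of $A$ and $\alpha_k=0$ elsewhere, and let $L=\sqrt{2M\log(R-2)}$. By Lemma A.1(2),
$$\max_{\alpha_k=0}\hat a_k\ge(1-o_p(1))L,\qquad\min_{\alpha_k=c}\hat a_k\le\mu-(1-o_p(1))L.$$
Since $\mu\le2\sqrt{1-\varepsilon}\,L$, with probability tending to one no threshold gives the correct signs. ∎

**Proof of Proposition 2.5.** Let $\eta^{\rm or}_\kappa$ be the sample mean over the true pool $\kappa$. The pools are disjoint and nonrandom, so $\eta^{\rm or}$ has exactly the stated normal law. By Proposition 2.1, $(\widehat S_{TVA},\hat\eta)=(S_{TVA},\eta^{\rm or})$ with probability at least $1-\delta$. This coupling gives parts 2 and 3. A Gaussian union bound over at most $K$ pools gives part 1. ∎
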